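\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{When Is Relative Frequency Estimation Correct for Constraint Logic Grammars?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic constraint logic grammar attaches probabilities to clauses and renormalizes over the derivations whose constraints are satisfiable. Estimation by relative clause frequencies is known to be correct in the context-free case and to fail on particular examples with constraints.

We prove a converse of the context-free result for finite programs over an arbitrary constraint language, after discarding clauses that occur in no proof. Either the method maximizes likelihood on every corpus that uses all clauses, or it is inconsistent for almost all clause probabilities. In the first case the proofs carry at least a fixed fraction of the weight of a regular tree language, under all clause weights. If every clause can be used arbitrarily often in a proof, or if one proof of the query contains two disjoint proofs of the query, then the first case occurs exactly when no constraint ever fails. Examples show that some such hypothesis is needed.

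We also give a replacement that needs no normalizing constant. For independently drawn parsed sentences, and weights in the interior of the domain of convergence, it never consults the constraints and is asymptotically as accurate as maximum likelihood. It relies on repeated observations, as any unbiased estimating equation that ignores the constraints must.
\end{abstract}

\section{Introduction}

Constraint logic grammars (CLGs) describe a language by definite clauses whose applications are linked through constraints. To choose among the analyses of an ambiguous sentence, such a grammar needs weights, and these have to be estimated from data.

For context-free grammars the problem has a simple solution. One counts how often each rule occurs in a corpus and divides by the count of its left-hand side. Eisele \cite{Eisele} and Brew \cite{Brew} carried this method over to constraint-based grammars, renormalizing to compensate for derivations that fail. Following Abney \cite{Abney}, we call it the expected rule frequency (ERF) method.

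Riezler's paper on quantitative constraint logic programming \cite{Riezler97} ends with a criticism of this proposal. It points out that the method has a correctness proof only in the context-free case, and it asks for a probabilistic treatment of constraint logic programs with correct parameter estimation. Abney gave a grammar with four analyses on which ERF fails, and the field moved to estimators that work with normalizing constants.

A counterexample does not locate the boundary, however. It leaves room for large classes of constraints under which counting remains correct. Nor is it true that every real dependency makes ERF fail, as Examples \ref{ex:once} and \ref{ex:prime} will show.

Our aim is to determine what correctness of ERF implies for a program, with no assumption on its constraint language. We consider finite programs in which every clause occurs in some proof.
\begin{enumerate}
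\item ERF either maximizes likelihood on every corpus that uses all clauses, in which case we call it correct, or is inconsistent for almost all clause probabilities (Theorem \ref{th:dich}).
\item If ERF is correct, the proofs make up at least a fixed fraction of a regular tree language under every choice of weights (Theorem \ref{th:env}). Below any branching recursion through clauses that can be used arbitrarily often, the clause counts are distributed exactly as if there were no constraints (Theorem \ref{th:free}).
\item Suppose that every clause can be used arbitrarily often, or that one sentence analysis contains two disjoint sentence analyses. Then ERF is correct if and only if no constraint ever fails (Theorem \ref{th:conv}). A single coordination of two sentences is thus enough.
\item Conditioning on the set of distinct observations removes the normalizing constant exactly. For independently drawn parsed sentences and weights interior to the domain of convergence, the resulting estimator attains the asymptotic accuracy of maximum likelihood without knowing the constraints (Theorem \ref{th:est}).
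\end{enumerate}
The main difficulty is that constraints can impose linear relations on clause counts, for example by forcing two lists to have the same length. The weights are then not identifiable, and ERF might return wrong weights that define the right distribution. We show that this is possible only for relations among clauses that are used a bounded number of times.

Earlier work falls into three groups. The context-free theory, including our Lemma \ref{lem:cf}, is due to Chi and Geman \cite{ChiGeman} and Chi \cite{Chi}. Estimators for constraint-based grammars were given in \cite{Abney,RiezlerThesis,Cussens}; these need expectations over all proofs, or over failed derivations. Johnson et al.\ \cite{Johnson} avoid such expectations by conditioning on the sentences, at the price of not modelling the distribution of sentences.

In algebraic statistics, Huh \cite{Huh} described the finite models with a rational maximum likelihood estimate. Clarke and Cox \cite[Theorem 4.4]{ClarkeCox} characterized strict linear precision of polytopes by a condition that includes constancy of a normalizing polynomial. That is the closest precedent for Theorem \ref{th:dich}. These results concern finite sample spaces, whereas Theorems \ref{th:env}--\ref{th:conv} concern recursion.

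Finally, efficient estimation without normalization is known for finite sample spaces \cite{TK}, and estimation under an unknown rectangular truncation is studied in \cite{Fischer}. Conditioning on the observed individuals is an idea from capture--recapture studies \cite{Sanathanan,Huggins}, and our optimality argument follows Godambe \cite{Godambe}.

\section{Constraint Logic Programs and Their Probabilistic Models}

We fix a finite definite clause specification over a constraint language in the sense of \cite{HS}, together with a query whose predicate is $S$. The set of clauses is $R$.

\begin{definition}[backbone]
Erasing arguments and constraints from a clause $r$ leaves a production $h(r)\to B_1\cdots B_k$. The number of occurrences of $B$ in its body is $n_{rB}$. A \emph{derivation} from $A$ is a finite complete derivation tree of these productions with root $A$ and nodes labelled by clauses. The set of these is $T_A$. A \emph{partial derivation} may have open leaves, labelled by predicates.
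\end{definition}

\begin{definition}[proof]
A \emph{proof} is a derivation in $T_S$ whose accumulated constraints, including those of the query, are satisfiable. The set of proofs is $D$.
\end{definition}

All we use is that $D$ is a nonempty subset of $T_S$. \emph{Clauses and predicates that occur in no proof are discarded throughout.} Hence every predicate is reachable from $S$ and has a derivation. We say that \emph{no constraint fails} if $D=T_S$.

Let $f_r(t)$ be the number of uses of clause $r$ in $t$. For $u\in\mathbb R^R$ put $u_A=\sum_{h(r)=A}u_r$. For $t\in T_S$, the vector $u=f(t)$ satisfies
\begin{equation}\label{eq:bal}
u_A=[A=S]+\sum_r n_{rA}u_r\qquad\text{for all }A.
\end{equation}
A solution of the corresponding homogeneous system is a \emph{circulation}. For a real function $V$ on predicates, put $(\partial V)_r=V_{h(r)}-\sum_Bn_{rB}V_B$. Since the row space of a matrix is the orthogonal complement of its kernel, we have:
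\begin{quote}
$(\ast)$ A vector is orthogonal to all circulations supported on $R'\subseteq R$ iff it agrees on $R'$ with some $\partial V$.
\end{quote}
Let $L$ be the affine hull of $f(D)$, let $L_0$ be its space of directions, and let $L^+$ be its set of strictly positive points. All elements of $L_0$ are circulations.

\begin{definition}[model]
For weights $x\in\mathbb R_{>0}^R$ let
\[
x^{f(t)}=\prod_r x_r^{f_r(t)},\qquad Z(x)=\sum_{t\in D}x^{f(t)},\qquad p_x(t)=x^{f(t)}/Z(x).
\]
The interior of $\{x: Z(x)<\infty\}$ is $\Omega$. The set of weights that sum to $1$ over the clauses of each predicate is $\Theta$.
\end{definition}

Eisele's model is $\{p_\theta:\theta\in\Theta\}$. Here $Z(\theta)\le1$ is the probability that independent clause choices produce a proof.

We use the following standard facts on exponential families. The set $\Omega$ is convex in the coordinates $\log x$ and closed under decreasing a coordinate. The mean $\mu(x)=\sum_tp_x(t)f(t)$ is analytic on $\Omega$ and lies in $L^+$. Its derivative in $\log x$ is the covariance matrix of $f$, which is positive definite on $L_0$. Thus $\mu(\Omega)$ is open in $L$.

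Write $x\sim x'$ if $\log x-\log x'$ is orthogonal to $L_0$. On $\Omega$ this is equivalent to $p_x=p_{x'}$, and also to $\mu(x)=\mu(x')$. If $x\sim x'$, then $x^m/x'^m$ takes the same value for all $m\in L$.

\begin{definition}[ERF]
For $u\in L^+$ let $\rho(u)_r=u_r/u_{h(r)}$. The \emph{ERF estimate} from a corpus of proofs that uses every clause is $\rho(u)$, where $u$ is the corpus mean of $f$. ERF is \emph{consistent at} $x$ if the estimated distribution converges to $p_x$ almost surely on independent samples from $p_x$.
\end{definition}

\begin{lemma}[\cite{ChiGeman,Chi}]\label{lem:cf}
For $u\in L^+$, independent clause choices with probabilities $\rho(u)$ form a subcritical branching process. Started from $S$, it has expected clause counts $u$. In particular $\rho(u)\in\Omega$.
\end{lemma}

\begin{proof}
For $\theta\in\Theta$ let $M(\theta)_{AB}=\sum_{h(r)=A}\theta_rn_{rB}$, and put $M=M(\rho(u))$. By (\ref{eq:bal}), the row vector $a=(u_A)$ satisfies $a=e_S+aM$. Hence $\sum_je_SM^j\le a$. Every predicate is reachable from $S$, so $\sum_jM^j$ converges and $a=e_S(1-M)^{-1}$. A subcritical process with bounded offspring has an exponential moment of its total size. \qed
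\end{proof}

By the law of large numbers, ERF is therefore consistent at $x\in\Omega$ iff $\rho(\mu(x))\sim x$.

\section{Correctness of Relative Frequency Estimation}

\subsection{Consistency and the Probability of Success}

We first show that the usual notions of correctness coincide.

\begin{theorem}[dichotomy]\label{th:dich}
The following are equivalent.
\begin{description}
\item[(i)] ERF is consistent on a subset of $\Theta$ of positive Lebesgue measure.
\item[(ii)] $\mu(\rho(u))=u$ for all $u\in L^+$.
\item[(iii)] $Z(\rho(u))$ has the same value $c\in(0,1]$ for all $u\in L^+$.
\item[(iv)] ERF is consistent at every $x\in\Omega$, and it maximizes the likelihood of every corpus that uses all clauses.
\end{description}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The projection of $\log\rho(\mu(x))-\log x$ onto $L_0$ is analytic on the connected set $\Omega$. Suppose that it does not vanish identically. Then its zero set, together with the boundary of $\Omega$, is a null set $N$. This set is invariant under multiplication by $e^{\partial V}$. It contains every $\theta\in\Theta$ at which ERF is consistent, since $\Theta$ lies in the closure of $\Omega$.

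The tangent space of $\log\Theta$ at $\log\theta$ consists of the $v$ with $\sum_{h(r)=A}\theta_rv_r=0$ for all $A$. For $v=\partial V$ these sums are the entries of $(1-M(\theta))V$. So $(\theta,V)\mapsto\theta e^{\partial V}$ is a local diffeomorphism wherever $\det(1-M(\theta))\ne0$. By Lemma \ref{lem:cf} this polynomial is not identically zero on $\Theta$. By Fubini's theorem $N\cap\Theta$ is null in $\Theta$, contrary to (i).

Hence $\rho(\mu(x))\sim x$ throughout $\Omega$. This gives (ii) on the open subset $\mu(\Omega)$ of $L^+$. Both sides of (ii) are analytic on the convex set $L^+$, so they agree everywhere.

(ii)$\Leftrightarrow$(iii). Put $w=\mu(\rho(u))-u\in L_0$. Since $\sum_ru_r\,d\log\rho(u)_r=0$,
\[
d\log Z(\rho(u))=\sum_rw_r\,d\log\rho(u)_r .
\]
Thus (ii) implies (iii). Conversely, the value of this differential in the direction $w$ is
\[
\sum_ru_r\Bigl(\frac{w_r}{u_r}-\frac{w_{h(r)}}{u_{h(r)}}\Bigr)^2 .
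\]
If it is zero, then $w_r=\rho(u)_rw_{h(r)}$. As $w$ is a circulation, $(w_A)$ is then a left fixed vector of $M(\rho(u))$. By Lemma \ref{lem:cf}, $w=0$.

(ii)$\Rightarrow$(iv). Taking $u=\mu(x)$ gives $\rho(\mu(x))\sim x$. Taking for $u$ a corpus mean shows that $\rho(u)$ is a stationary point of the log-likelihood, which is concave in $\log x$.

(iv)$\Rightarrow$(i). The set $\Theta\cap\Omega$ is nonempty and open in $\Theta$. \qed
\end{proof}

We call ERF \emph{correct} for the program if these conditions hold.

The dichotomy also bears on unparsed corpora. In the limit of infinite data from $p_x$, the expectation step of Eisele's re-estimation procedure, run at $x$, returns $\mu(x)$. The next weights are $\rho(\mu(x))$. So unless ERF is correct, the true distribution on proofs is almost never a fixed point of that procedure.

\begin{example}\label{ex:once}
Consider the query $p(X)\;\&\;X=1$ and the program
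\begin{quote}
{\tt 1}\quad $p(X)\leftarrow X=Y\;\&\;p(Y)$.\\
{\tt 2}\quad $p(X)\leftarrow X=1\;\&\;Y=0\;\&\;p(Y)$.\\
{\tt 3}\quad $p(X)\leftarrow X=0$.
\end{quote}
A derivation is a proof iff it uses clause {\tt 2} exactly once. Hence $Z(x)=x_2x_3/(1-x_1)^2$ and $L^+=\{(m,1,1):m>0\}$. We get $Z(\rho(u))=1/4$ for all $u\in L^+$. So ERF is correct, although the clause choices are dependent and derivations fail with probability $3/4$ under the estimated weights.
\end{example}

\subsection{Constraints on Unbounded Clauses}

\begin{definition}[envelope]
A clause $r$ is \emph{bounded} if $f_r$ is bounded on $D$, and \emph{unbounded} otherwise. The \emph{envelope} $\bar D$ is the set of derivations in $T_S$ that agree with some proof in the counts of all bounded clauses.
\end{definition}

The envelope contains $D$. It is a regular tree language, because a finite tree automaton can count the bounded clauses up to their bounds. In other words, it is generated without constraints once predicates are annotated with finitely many counter values.

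\begin{theorem}[context-free envelope]\label{th:env}
Suppose that ERF is correct, with constant $c$.
\begin{description}
\item[(i)] Every circulation supported on unbounded clauses lies in $L_0$.
\item[(ii)] For all positive weights $x$,
\[
c\sum_{t\in\bar D}x^{f(t)}\;\le\;Z(x)\;\le\;\sum_{t\in\bar D}x^{f(t)} .
\]
\item[(iii)] If $\bar D=T_S$, then no constraint fails.
\end{description}
\end{theorem}

The idea is to send the mean $u$ to infinity inside $L^+$. Correctness forces the proofs to keep a fixed share of the expected size of a derivation. A large random derivation, on the other hand, is unlikely to satisfy an additional linear relation. We need some notation and two lemmas, in which ERF is assumed correct.

Let $0\ne z\in L_0$ be nonnegative, and fix $u\in L^+$. For $s=1,2,\ldots$ put $u^s=u+sz$ and $\theta^s=\rho(u^s)$. Let $\E_s$ denote expectation for the unconstrained process from $S$ with probabilities $\theta^s$. By Theorem \ref{th:dich},
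\begin{equation}\label{eq:share}
\E_s[f_r1_D]=c\,u^s_r\qquad\text{for all }r .
\end{equation}
In particular, every clause in the support of $z$ is unbounded.

The \emph{graph of $z$} has the predicates with $z_A>0$ as vertices. It has an edge from $h(r)$ to each body predicate of each clause with $z_r>0$. A \emph{source} is a strongly connected component that no edge enters from outside. For clauses whose head is a vertex put $\theta^*_r=z_r/z_{h(r)}$. Then $\theta^s_r=\theta^*_r+O(1/s)$.

For a source $K$, let $M^K_{AB}=\sum_{h(r)=A}\theta^*_rn_{rB}$, where $A,B\in K$. This matrix is irreducible and has the positive left fixed vector $(z_A)_{A\in K}$. By the Perron--Frobenius theorem it also has a positive right fixed vector $\xi$.

For complex weights with $|x_r|\le\theta^s_r$ we use inside and outside sums \cite{Baker}. The inside sum is $I_B=\sum_{t\in T_B}x^{f(t)}$. The outside sum $J_B$ is the total weight of the partial derivations from $S$ that have exactly one open leaf, labelled $B$. By Lemma \ref{lem:cf} both converge absolutely, with $|I_B|\le1$ and $|J_B|\le u^s_B$. Moreover,
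\begin{equation}\label{eq:io}
I_A=\sum_{h(r)=A}x_r\prod_BI_B^{n_{rB}},\qquad J_AI_A=\sum_{t\in T_S}f_A(t)\,x^{f(t)} .
\end{equation}
Below, $C$ denotes constants that depend on neither $s$ nor $x$.

\begin{lemma}\label{lem:out}
Let $K$ be a source. Suppose that a clause $r$ with $z_r>0$ and head $A\in K$ has two body atoms whose predicates $B',B''$ lie in $K$. Then $|J_A|\,(1-|I_{B''}|)\le C$.
\end{lemma}

\begin{proof}
Write $B_{q,1},B_{q,2},\ldots$ for the body of a clause $q$. Splitting off the clause above the open leaf gives, for $B\in K$,
\[
|J_B|\le[B=S]+\sum_q|J_{h(q)}|\,\theta^s_q\sum_{j:B_{q,j}=B}\ \prod_{i\ne j}|I_{B_{q,i}}| .
\]
Clauses with $z_q=0$ contribute at most $C$, since $|J_{h(q)}|\theta^s_q\le u^s_q=u_q$. All other contributing clauses have their head in $K$. Replacing $\theta^s_q$ by $\theta^*_q$ for these changes the sum by at most $C$.

Bound every product by $1$, except the product for the atom $B'$ of $r$, which we bound by $|I_{B''}|$. Multiply by $\xi_B$ and sum over $K$. Since $M^K\xi=\xi$,
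\[
\sum_{B\in K}\xi_B|J_B|\le C+\sum_{B\in K}\xi_B|J_B|-\theta^*_r\,\xi_{B'}\,|J_A|\,(1-|I_{B''}|).
\]
This is the claim. \qed
\end{proof}

An unbounded coordinate on the polyhedron $L\cap\mathbb R^R_{\ge0}$ increases along some recession direction. Adding such directions gives a nonnegative $z^\infty\in L_0$. By (\ref{eq:share}), its support is exactly the set of unbounded clauses. Let $\Gamma$ be its graph. Call a vertex \emph{terminating} if it has a derivation made of unbounded clauses.

\begin{lemma}\label{lem:term}
An unbounded clause has exactly one nonterminating body atom if its head is nonterminating, and none otherwise. Every nonterminating vertex lies in a source of $\Gamma$.
\end{lemma}

\begin{proof}
Let $U$ be the set of nonterminating vertices. An unbounded clause with head in $U$ has at least one body atom in $U$. Since $z^\infty$ is a circulation,
\[
\sum_{h(r)\in U}z^\infty_r=\sum_rz^\infty_r\sum_{B\in U}n_{rB},
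\]
which proves the first claim. It follows that no edge enters $U$ from outside, and that $z^\infty$ induces a positive conserved flow on the edges within $U$. Each such edge therefore lies on a cycle. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th:env}]
{\bf (i)} We may assume that unbounded clauses exist, and we take $z=z^\infty$. The orthogonal complement of $L_0$ is spanned by integer vectors. Let $\ell$ be one of them, so that $\ell\cdot f$ has a constant value $\ell_0$ on $D$. By $(\ast)$, it suffices to show that $\ell$ agrees with some $\partial V$ on the unbounded clauses.

Fix a source $K$. Let $R_K$ be the set of unbounded clauses whose head is reachable from $K$ in $\Gamma$. If there is a clause as in Lemma \ref{lem:out}, let $A$ be its head. Otherwise let $A\in K$ be arbitrary.

Take $x_r=\theta^s_re^{i\tau\ell_r}$. By (\ref{eq:share}), (\ref{eq:io}) and Fourier inversion,
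\[
c\,u^s_A\le\E_s\bigl[f_A1_{\{\ell\cdot f=\ell_0\}}\bigr]\le\frac1{2\pi}\int_0^{2\pi}|J_AI_A|\,d\tau .
\]
As $|J_AI_A|/u^s_A\le1$, the reverse Fatou lemma shows that $\limsup_s|J_AI_A|/u^s_A>0$ on a set of $\tau$ of positive measure. Choose such a $\tau$ with $\tau/\pi$ irrational. Along a subsequence, $|J_A|\to\infty$ and every $I_B$ tends to a limit $\zeta_B$, with $|\zeta_B|\le1$ and $\zeta_A\ne0$. For every vertex $A'$,
\begin{equation}\label{eq:lim}
\zeta_{A'}=\sum_{h(r)=A'}\theta^*_r\,\omega_r,\qquad\text{where }\omega_r=e^{i\tau\ell_r}\prod_B\zeta_B^{n_{rB}} .
\end{equation}
We claim that
\begin{equation}\label{eq:phase}
\omega_r=\zeta_{h(r)}\ne0\qquad\text{for all }r\in R_K .
\end{equation}

Observe first what happens if $|\zeta_{A'}|=1$. Then (\ref{eq:lim}) writes a point of the unit circle as an average of points of the unit disc. So $\omega_r=\zeta_{A'}$ for every unbounded clause $r$ of $A'$, and $|\zeta_B|=1$ for its body predicates. By induction, (\ref{eq:phase}) holds for all unbounded clauses whose head is reachable from $A'$.

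\begin{description}
\item[\rm Case 1:] There is a clause as in Lemma \ref{lem:out}. Then $|\zeta_{B''}|=1$. As $B''\in K$, the observation gives (\ref{eq:phase}).

\item[\rm Case 2:] Every unbounded clause with head in $K$ has at most one body atom in $K$. Summing the circulation equations over $K$ shows that each has exactly one. Let $\lambda=\max_{B\in K}|\zeta_B|>0$, attained at $A'$. Then $|\omega_r|\le\lambda$ for the unbounded clauses of $A'$, and (\ref{eq:lim}) forces $\omega_r=\zeta_{A'}$. The body predicate in $K$ therefore has $|\zeta_B|=\lambda$, and the others have $|\zeta_B|=1$. The first fact propagates through $K$. The second lets us apply the observation outside $K$. This gives (\ref{eq:phase}).
\end{description}

Now let $w$ be an integer circulation supported on $R_K$. By (\ref{eq:phase}),
\[
1=\prod_{r\in R_K}(\omega_r/\zeta_{h(r)})^{w_r}=e^{i\tau\,\ell\cdot w},
\]
so $\ell\cdot w=0$. Integer circulations span all circulations on $R_K$. By $(\ast)$, $\ell=\partial V^K$ on $R_K$ for some $V^K$.

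It remains to combine the sources. A vertex $B$ that is reachable from two different sources lies in no source. By Lemma \ref{lem:term} it has a derivation $t$ made of unbounded clauses. Summing over the nodes of $t$ gives $V^K_B=\ell\cdot f(t)$ for every source $K$ that reaches $B$. So the functions $V^K$, each restricted to the vertices reachable from $K$, agree where they overlap. Together they define the required $V$.

{\bf (ii)} The second inequality is trivial. By (i), $f(\bar D)\subseteq L$. For $x\in\Omega$ we have $x\sim\rho(\mu(x))$, so passing to these weights multiplies both sums by the same factor. At these weights $Z$ equals $c$, and the sum over $\bar D$ is at most $1$. For any other $x$ with $Z(x)<\infty$, apply this to $(1-\varepsilon)x\in\Omega$ and let $\varepsilon\to0$.

{\bf (iii)} If $\bar D=T_S$, the sum over $\bar D$ at $\rho(\mu(x))$ is exactly $1$. Hence $Z(x)=c\sum_{t\in T_S}x^{f(t)}$ on $\Omega$. Comparing coefficients, a fraction $c$ of the derivations with any given count vector are proofs.

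For each predicate choose the root clause of a derivation of least height. Exactly one derivation from $S$ uses only chosen clauses, so it is alone with its count vector. Hence $c=1$ and $D=T_S$. \qed
\end{proof}

In general the envelope in (ii) cannot be replaced by the claim that $D$ itself is regular.

\begin{example}\label{ex:prime}
Take the backbone $S\to A\,B\,B$, $A\to A$, $A\to\epsilon$, with two unit clauses for $B$. Let the constraints require that the two $B$ atoms use different clauses, in an order determined by whether the chain of $A$'s has prime length. Then $Z(\rho(u))=1/4$ on $L^+$, so ERF is correct. The set $D$ is not regular. Its envelope allows both orders and has twice its weight.
\end{example}

A common remedy for dependencies is to split predicates into finitely many annotated versions, with separate weights for the annotated clauses. Theorem \ref{th:env} limits what this can achieve.

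\begin{example}\label{ex:lists}
Let $S$ generate two lists, by recursive clauses $a$ and $b$, under the constraint that their lengths agree. Suppose that ERF were correct for some finitely annotated program whose proofs correspond one to one to these. Give all versions of $a$ weight $2$, all versions of $b$ weight $1/4$, and the other clauses weight $1$. Then $Z$ is finite. But the envelope is regular and contains arbitrarily long first lists. Pumping one of them shows that its total weight is infinite, contrary to (ii).
\end{example}

\subsection{Branching Recursion}

In Example \ref{ex:once} a constraint bounds the use of a clause inside a recursion. We now show that this is impossible if the recursion branches.

\begin{definition}[free]
A predicate $A$ is \emph{branching} if some partial derivation from $A$, made of unbounded clauses, has at least two open leaves labelled $A$. A predicate is \emph{free} if it is reachable in the backbone from a branching predicate. A clause is free if its head is.
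\end{definition}

\begin{theorem}[freeness]\label{th:free}
Suppose that ERF is correct.
\begin{description}
\item[(i)] Every free clause is unbounded.
\item[(ii)] If $S$ is not free, there are numbers $a_m\ge0$, indexed by count vectors $m$ of the non-free clauses, such that as power series
\[
Z(x)=\sum_ma_m\,x^m\prod_{B\text{ free}}I_B(x)^{e_B(m)},\qquad e_B(m)=\sum_{r\text{ not free}}n_{rB}m_r .
\]
\end{description}
\end{theorem}

Thus, given $m$, the counts of the free clauses are distributed as in independent unconstrained derivations. If all non-free clauses are bounded, the sum is finite and $Z$ is the generating function of a weighted context-free grammar.

\begin{proof}
{\bf (i)} Let $A_0$ be branching, with partial derivation $t_0$. By Lemma \ref{lem:term}, expansion by an unbounded clause preserves the number of nonterminating open leaves. Hence $A_0$ is terminating, and so is every vertex reachable from it in $\Gamma$. Let $Q$ be the set of these vertices. It suffices to show that no bounded clause has its head in $Q$.

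Each unbounded clause with head in $Q$ occurs in some derivation from $A_0$ made of unbounded clauses. Insert this derivation at one $A_0$ leaf of $t_0$, leave a second $A_0$ leaf open, and complete all other leaves with unbounded clauses. The count vector of the result is a circulation. Let $z$ be the sum of these circulations. By Theorem \ref{th:env}(i), $z\in L_0$.

The graph of $z$ has vertex set $Q$, and its only source is the component $K$ of $A_0$. The clause at the lowest common ancestor of the two $A_0$ leaves in $t_0$ satisfies the hypothesis of Lemma \ref{lem:out}. Let $A,B',B''$ be as in that lemma.

Suppose that a clause $q$ with head in $Q$ satisfies $f_q\le k$ on $D$. Let $x$ be $\theta^s$ with the weight of $q$ halved. Put $\delta_B=1-I_B\in[0,1]$ and $\delta=\max_{B\in Q}\delta_B$. By (\ref{eq:io}), for $B\in Q$,
\[
u^s_B\delta_B\ge s\sum_{h(r)=B}z_r\Bigl(1-\prod_{E}(1-\delta_E)^{n_{rE}}\Bigr)+\tfrac12u_q\,[h(q)=B].
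\]
For $z_r>0$, the expression in large parentheses is at least $\sum_En_{rE}\delta_E-C\delta^2$. Sum over $B\in Q$. Since $z$ is a circulation, the term $s\sum_Bz_B\delta_B$ appears on both sides and cancels. What remains is
\[
C\delta+Cs\delta^2\ge u_q/2,
\]
so $\delta\ge1/(C\sqrt s)$.

Equation (\ref{eq:io}) also gives $\delta_{h(r)}\ge\theta^s_r\delta_E$ for each body predicate $E$ of $r$. Every vertex is reachable from $B''$ by clauses with $z_r>0$, whose probabilities $\theta^s_r$ are bounded away from zero. So $\delta_{B''}\ge1/(C\sqrt s)$, and Lemma \ref{lem:out} gives $J_A\le C\sqrt s$. But by (\ref{eq:io}) and (\ref{eq:share}),
\[
J_A\ge J_AI_A=\E_s[f_A2^{-f_q}]\ge2^{-k}c\,s\,z_A .
\]
This is a contradiction for large $s$.

{\bf (ii)} Write weights as $(y,\eta)$, where $\eta$ holds the weights of the free clauses. Call $\eta$ \emph{proper} if it is positive, normalized and subcritical. Fix $u^0\in L^+$, write $\rho(u^0)=(y^0,\eta^0)$, and let $0<y\le y^0$. Then $(y,\eta^0)\in\Omega$, so
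\[
(y,\eta^0)=\rho(u)\,e^v\qquad\text{for some }u\in L^+\text{ and }v\perp L_0 .
\]
By (i), Theorem \ref{th:env}(i) and $(\ast)$, we have $v=\partial V$ on the free clauses. For free $B$ this gives $I_B(y,\eta^0)=e^{V_B}I_B(\rho(u))$. Both inside sums equal $1$, so $v$ vanishes on the free clauses.

Let $\eta$ be proper. Let $u'$ agree with $u$ on the non-free clauses. On the free clauses, let it be the expected counts under $\eta$ from $e_B(u)$ initial occurrences of each free $B$. Then $u'$ is positive and $u'-u$ is a circulation on free clauses, so $u'\in L^+$. Also $(y,\eta)=\rho(u')e^v$. Therefore
\[
Z(y,\eta)=c\,e^{v\cdot u'}=c\,e^{v\cdot u}=Z(y,\eta^0).
\]
So the coefficient of $y^m$ in $Z(y,\eta)$ has the same value $a_m$ for all proper $\eta$.

Finally, let $x$ be small and positive. The weights $\eta_r=x_r\prod_BI_B(x)^{n_{rB}}/I_{h(r)}(x)$ are normalized. They give each $t\in T_B$, for free $B$, the probability $x^{f(t)}/I_B(x)$. This distribution has total mass $1$ and finite mean size, so $\eta$ is proper. In a proof with non-free counts $m$, the $x$-weight of the free part is its $\eta$-weight times $\prod_BI_B(x)^{e_B(m)}$. The formula follows. \qed
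\end{proof}

We can now state the converse of the context-free result.

\begin{theorem}[converse]\label{th:conv}
Suppose that one of the following holds.
\begin{description}
\item[(a)] Every clause is unbounded.
\item[(b)] Some proof has two disjoint subtrees with root predicate $S$, at least one of which is itself a proof.
\end{description}
Then ERF is correct iff no constraint fails. If some constraint fails, ERF is inconsistent at almost every $\theta\in\Theta$.
\end{theorem}

\begin{proof}
If $D=T_S$, then $Z(\rho(u))=1$ by Lemma \ref{lem:cf}, so ERF is correct. Conversely, suppose that ERF is correct. Under (a) we have $\bar D=T_S$, and Theorem \ref{th:env}(iii) applies.

Under (b), let $t$ be the proof, with subtrees $t_1\in D$ and $t_2$. The vector $f(t)-f(t_1)$ is nonnegative and lies in $L_0$. By (\ref{eq:share}), all clauses used in $t$ outside $t_1$ are unbounded. Cutting off $t_1$ and $t_2$ now shows that $S$ is branching. Every clause is therefore free, and Theorem \ref{th:free}(i) gives (a).

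The last assertion follows from Theorem \ref{th:dich}. \qed
\end{proof}

\section{Correct Estimation for Probabilistic CLGs}

ERF is attractive because it looks only at the analyses in the corpus. It needs neither $Z$ nor any knowledge of which other derivations fail. We now show that this advantage can be kept for every program.

An \emph{observation} $y$ is a function of a proof: the proof itself for a parsed corpus, or its sentence for an unparsed one. Put $\beta=\log x$, with $x\in\Omega$. Let $w_\beta(y)$ be the total weight of the proofs that give $y$, so that $y$ has probability $w_\beta(y)/Z(x)$. Let $y_1,\ldots,y_n$ be independent observations, and let $Y$ be the set of their distinct values.

\begin{definition}[type-conditional likelihood]
The type-conditional likelihood of the corpus is
\[
\Lambda_n(\beta)=\frac{\prod_{i=1}^nw_\beta(y_i)}{n!\,[\zeta^n]\prod_{y\in Y}\bigl(e^{\zeta w_\beta(y)}-1\bigr)},
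\]
where $[\zeta^n]$ extracts the coefficient of $\zeta^n$.
\end{definition}

The denominator is the total weight of the sequences of length $n$ whose set of values is $Y$. So $\Lambda_n$ is the conditional probability of the corpus given $Y$. From the numbers $w_\beta(y)$, $y\in Y$, it is computed in $O(n^3)$ arithmetic operations by multiplying truncated power series. For a parsed corpus $w_\beta(t)=e^{\beta\cdot f(t)}$, and the constraints play no role.

Let $\sigma(y)=\E[f\mid y]-\E f$ be the score of one observation, and let $G=\sum_i\sigma(y_i)$ be the score of the full likelihood. The conditional score is
\[
G^c=\nabla\log\Lambda_n=G-\E[G\mid Y].
\]
Call a real statistic $g$ of the corpus \emph{constraint-independent} at $\beta$ if it has mean zero whenever the observations are restricted to a nonempty finite subset of their possible values. An unbiased estimating equation that is to remain valid under arbitrary additional constraints on the observations must have this property. The information that $g$ carries about a direction $h$ is measured, as usual, by $\Cov(g,h\cdot G)^2/\Var(g)$.

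\begin{theorem}[estimation]\label{th:est}
For every program and every $x\in\Omega$ the following hold.
\begin{description}
\item[(i)] For every $n$, every $h$ and every constraint-independent $g$ of finite variance,
\[
\Cov(g,h\cdot G)^2\le\Var(g)\,\Var(h\cdot G^c).
\]
The statistic $g=h\cdot G^c$ is constraint-independent and attains equality.
\item[(ii)] $\E|G-G^c|^2=o(n)$, uniformly on compact subsets of $\Omega$.
\item[(iii)] For parsed corpora, $\log\Lambda_n$ is concave and has a maximizer $\hat\beta_n$ with probability tending to $1$. The projection of $\sqrt n(\hat\beta_n-\beta)$ onto $L_0$ equals
\[
\Sigma^{-1}G/\sqrt n+o_P(1),
\]
where $\Sigma$ is the covariance of $f$ on $L_0$. It therefore has the same limit law $N(0,\Sigma^{-1})$ as for maximum likelihood with known constraints.
\end{description}
\end{theorem}

\begin{proof}
{\bf (i)} Restricting the observations to a finite set $F$ does not change the law of the corpus given $Y$. Under this restriction the mean of $g$ is a combination of the numbers $\E[g\mid Y=F']$ with $\emptyset\ne F'\subseteq F$. If $|F|\le n$, the coefficient of the term $F'=F$ is positive. Induction on $|F|$ gives $\E[g\mid Y]=0$. Hence $\Cov(g,h\cdot G)=\Cov(g,h\cdot G^c)$, and the Cauchy--Schwarz inequality applies. The statistic $h\cdot G^c$ has conditional mean zero given $Y$, which proves the last claim.

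{\bf (ii)} Fix a compact subset of $\Omega$ and $\varepsilon>0$. The series for the second moments of $f$ converge uniformly on this set. By Jensen's inequality there is a finite set $F$ of observations with $\Pr(F)\ge1/2$ and $\E[|\sigma|^21_{F^c}]\le\varepsilon$ throughout it. Put
\[
\sigma_F=(\sigma-\E[\sigma\mid F])1_F,\qquad G_F=\sum_i\sigma_F(y_i).
\]
The function $\sigma-\sigma_F$ has mean zero and second moment at most $2\varepsilon$. Hence
\[
\E\bigl|\E[G-G_F\mid Y]\bigr|^2\le2\varepsilon n .
\]

Given the positions and values of the observations outside $F$, the sum $G_F$ has mean zero and $Y\cup F$ is determined. Also $|G_F|\le Cn$, with $C$ independent of $n$. So for every function $\gamma$ of finite sets with $|\gamma|\le1$,
\[
\bigl|\E[G_F\,\gamma(Y)]\bigr|=\bigl|\E[G_F\,(\gamma(Y)-\gamma(Y\cup F))]\bigr|\le2Cn\Pr(F\not\subseteq Y).
\]
Take for $\gamma$ the sign of a coordinate of $\E[G_F\mid Y]$. This bounds the first absolute moment of that coordinate, and so its second moment is at most $2C^2n^2\Pr(F\not\subseteq Y)$. The last probability decays exponentially in $n$, uniformly on the compact set. Since $\varepsilon$ was arbitrary, (ii) follows.

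{\bf (iii)} The function $\log\Lambda_n$ is a linear function minus the logarithm of a sum of exponentials of linear functions, so it is concave. It depends only on the projection of its argument onto $L_0$.

For any event $H$ determined by $Y$,
\[
|\nabla_\beta\Pr(H)|=|\E[1_HG]|=|\E[1_H(G-G^c)]|=o(\sqrt n),
\]
uniformly in $H$ and locally uniformly in $\beta$. Fix $h\in L_0$. The laws of $Y$ at $\beta$ and at $\beta+h/\sqrt n$ thus have total variation distance $o(1)$. Their likelihood ratio therefore tends to $1$ in probability. Dividing the full likelihood ratio by it, and expanding $\log Z$ to second order, gives
\[
\log\Lambda_n(\beta+h/\sqrt n)-\log\Lambda_n(\beta)=h\cdot G/\sqrt n-\tfrac12h\cdot\Sigma h+o_P(1).
\]

We now use the convexity lemma of \cite{HP}. It concerns concave random functions that equal $h\cdot X_n-\frac12h\cdot\Sigma h+o_P(1)$ for each fixed $h$, where $\Sigma$ is positive definite and $X_n$ is bounded in probability. Such functions have maximizers with probability tending to $1$, and these equal $\Sigma^{-1}X_n+o_P(1)$. The central limit theorem for $X_n=G/\sqrt n$ completes the proof. \qed
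\end{proof}

Two limitations should be kept in mind. First, if all $n$ observations are different, then $\Lambda_n=1/n!$ and $G^c=0$. The estimator draws its information from repetitions, and a large grammar may need a very large corpus to supply them. By (i), no constraint-independent estimating equation does better. Second, for unparsed corpora (i) and (ii) hold, but $\log\Lambda_n$ need not be concave, and we claim nothing about its maximization.

\section{Conclusion}

For programs in which every clause is unbounded, or in which one sentence analysis contains two disjoint sentence analyses, relative frequency estimation is correct exactly when no constraint fails. For these programs, the restriction to the context-free case noted in \cite{Riezler97} is inherent in the method. For arbitrary programs, correctness forces the proofs to fill a fixed fraction of a regular tree language under all weights, and it leaves the clause counts below branching recursion unconstrained.

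We have not listed all programs for which ERF is correct. Examples \ref{ex:once} and \ref{ex:prime} show that constraints on bounded clauses can be compatible with correctness. Our results leave open whether $Z$ must still be the generating function of a weighted context-free grammar when such constraints interact with non-branching recursion.

On the positive side, type-conditional likelihood estimates every program correctly from parsed data, for weights interior to the domain of convergence. Asymptotically, nothing is lost by not knowing the constraints.

\end{document}
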